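# Cluster Identification in Nearest-Neighbor Graphs under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ points are drawn from separated clusters and then displaced by Gaussian noise of variance $\sigma^2$. A cluster is identified if its points form a connected component of a $k$-nearest-neighbor graph. Without noise, Maier, Hein and von Luxburg found that $k$ should be linear in $n$. We study the $k$ that minimizes the true failure probability, at all noise levels below the limit $\lambda=1/8$ beyond which no method succeeds. Here $\lambda=\lim\sigma^2\log n/u^2$, and $u$ is the distance to the next cluster. In the mutual graph the optimal $k$ stays linear for $\lambda<1/45$ and is an explicit smaller power of $n$ for $\lambda>1/45$. In the symmetric graph it has order $\min\{n,\sigma^{-2}\}$. When $n\sigma^2\to\infty$, the symmetric graph has the best error exponent among all procedures exactly for $\lambda\ge1/32$, and a trimmed version has it for every $\lambda<1/8$.

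## 1 Introduction

One of the simplest ways to cluster data is to build a nearest-neighbor graph and read off its components. Maier et al. (2007) asked which graph and which $k$ make this most likely to succeed. Their main theorem concerns clusters with no probability mass between them. It balances two upper bounds on the failure probability and arrives at a $k$ linear in $n$, with an exponentially small error. The first problem they leave open is whether this choice survives when the points are perturbed by noise.

We answer this question for Gaussian noise. Since we prove lower bounds as well as upper bounds, "optimal" refers to the true failure probability. Put
$$v=\frac1{2\sigma^2},\qquad s=\lim_{n\to\infty}\sigma\sqrt{2\log n},\qquad s_1=u\sqrt{2/45},$$
$$\theta_*=\frac{18s+2u-3\sqrt{s^2+8su+2u^2}}7 .$$
If $\sigma^2=O(1/n)$, and in particular if $\sigma=0$, we recover an optimal $k$ of order $n$ and an error $e^{-\Theta(n)}$. If $n\sigma^2\to\infty$, the results are as follows, where exponent $E$ means failure probability $e^{-vE+o(v)}$.

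| Method | Noise level | Choice of $k$ | Best exponent |
|---|---|---|---|
| mutual graph | $s<s_1$ | optimum $\asymp n$ | more than $3s^2$ |
| mutual graph | $s_1\le s<u/2$ | optimum $n^{1-\theta_*^2/s^2+o(1)}$ | $(2s-\theta_*)^2-s^2$ |
| symmetric graph | $s\le u/4$ | optimum $\asymp\sigma^{-2}$ | $(u+s)^2/5-2s^2$ |
| symmetric graph | $u/4\le s<u/2$ | optimum $\asymp\sigma^{-2}$ | $u^2/4-s^2$ |
| trimmed graph | $s<u/2$ | a large multiple of $\sigma^{-2}$ | $u^2/4-s^2$ |
| any procedure | $s<u/2$ | | $u^2/4-s^2$ |

For $s>0$ we need neither smooth cluster boundaries nor a density on the clusters.

The noise-free theory begins with Brito et al. (1997), and Kinger et al. (2026) give recent separation conditions for manifolds. The closest work on noise is Maier et al. (2009). There, clusters are components of a density level set, points of low estimated density are deleted, and the recommended $k$ is again linear. Cluster tree estimators also work with level sets (Kpotufe and von Luxburg, 2011; Chaudhuri et al., 2014). These results do not assign the points in the tails to their clusters, and those points decide our problem. Arias-Castro (2011) proves exact recovery by neighborhood graphs under bounded perturbations and remarks that Gaussian noise can be treated similarly, without determining error exponents or an optimal $k$. The limit $u^2=8\sigma^2\log n$ and the rate $e^{-u^2/8\sigma^2}$ are familiar from parametric Gaussian mixtures (Löffler et al., 2021; Ndaoud, 2022). We use them only as a benchmark.

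We write $\mathrm{kNN}(X)$ for the $k$ nearest neighbors of a sample point $X$, and $R(X)$ for the distance to the farthest of them. We consider three graphs.

- In the *mutual graph*, $X$ and $Y$ are adjacent if each is among the $k$ nearest neighbors of the other.
- In the *symmetric graph*, one of these two relations suffices.
- In the *trimmed graph*, each $X$ discards the $\lceil\sqrt k\rceil$ members of $\mathrm{kNN}(X)$ with the largest radii $R$, with ties broken by index. It is joined to all the others. No vertex is deleted.

## 2 Within- and between-cluster connectivity under noise

Let $\mu$ be a probability measure on $\mathbb R^d$ without atoms. Its support $C$ consists of $m\ge2$ disjoint compact connected clusters $C^{(1)},\dots,C^{(m)}$. We observe
$$X_l=Z_l+\sigma\xi_l,\qquad l=1,\dots,n,$$
where $Z_l\sim\mu$ and $\xi_l\sim N(0,I_d)$ are all independent. We call $\sigma|\xi_l|$ the *displacement* of $X_l$. The measure $\mu$ is fixed, while $\sigma=\sigma_n\ge0$ is such that the limit $s$ exists and is finite. Thus $n=e^{vs^2+o(v)}$ when $\sigma>0$.

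If $s=0$, we add the assumptions of Maier et al. (2007): the clusters are full-dimensional with smooth boundaries, and $\mu$ has a density between two positive constants on $C$. Then $\mu(B(z,r))\asymp r^d$ for $z\in C$ and $r\le1$.

Fix a cluster $A$, and put $A'=C\setminus A$, $u=\operatorname{dist}(A,A')$ and $t(x)=\operatorname{dist}(x,C)$. The point $X_l$ is *own* if $Z_l\in A$ and *foreign* otherwise. The cluster is *identified* if the own points form a connected component. We denote the failure probabilities by $F_{\rm mut}(k)$, $F_{\rm sym}(k)$ and $F_{\rm trim}(k)$.

A *cross edge* joins an own point to a foreign point, and $\mathcal X_{\rm mut}(k)$, $\mathcal X_{\rm sym}(k)$, $\mathcal X_{\rm trim}(k)$ are the events that one exists. Each implies failure, and the first two increase with $k$. On a shortest segment from $A$ to $A'$, let $y_a$ be the point at distance $a$ from the start. Then $\operatorname{dist}(y_a,A)=a$ and $\operatorname{dist}(y_a,A')=u-a$.

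Let $\nu$ be the law of $X_1$. Its density is $f=f_A+f_{A'}$, split into own and foreign parts. Positive constants $c,K$ may change from line to line and depend on $\mu$, $s$ and fixed parameters such as $\delta$. Throughout, $n$ is large.

For $\sigma>0$ and fixed $a,\delta>0$ we have
$$\mathrm P(\sigma|\xi_1|\ge a)\le e^{-va^2+o(v)},\tag{1}$$
$$f_A(x)\ge c\,e^{-v(\operatorname{dist}(x,A)+\delta)^2},\tag{2}$$
$$\mathrm P\big(X_1\text{ own},\ X_1\in B(x,\delta)\big)\ge c\,e^{-v\operatorname{dist}(x,A)^2},\tag{3}$$
and likewise for $A'$. To see (2) and (3), restrict $Z_1$ to $A\cap B(z,\delta/2)$, where $z\in A$ is nearest to $x$. By compactness this set has mass at least $c$. For (3), also use $\mathrm P(\sigma\xi_1\in w+B)\ge e^{-v|w|^2}\mathrm P(\sigma\xi_1\in B)$, valid for centered balls $B$. For $x\in A$, the lower bound $c$ in (3) holds for $\sigma=0$ too.

We first record the standard benchmark. Put $E_0=u^2/4-s^2$.

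**Proposition 1 (Limit for arbitrary procedures).** *Let $\sigma>0$. The smallest failure probability of any procedure for finding the own points, even one that knows $\mu$ and $\sigma$, is $e^{-vE_0+o(v)}$ if $s<u/2$. It tends to one if $s>u/2$.*

*Proof.* The largest success probability is $(\int\max\{f_A,f_{A'}\})^n=(1-b)^n$, where $b=\int\min\{f_A,f_{A'}\}$. Assigning each point to the nearer of $A$ and $A'$ shows that $b\le\mathrm P(\sigma|\xi_1|\ge u/2)$. Integrating (2) over $B(y_{u/2},\delta)$ gives $b\ge ce^{-v(u/2+2\delta)^2}$. Hence $nb=e^{-vE_0+o(v)}$. □

From now on $s<u/2$.

### 2.1 Within-cluster connectivity

We first connect the points close to a cluster and then attach the others. Define
$$(t_0,h,k_{\max})=\begin{cases}(3\sqrt d\,\sigma,\ 1,\ \lfloor c_0n\rfloor)&\text{if }s=0,\\ (\text{any fixed number in }(0,s),\ 1/v,\ \lfloor v^2\rfloor)&\text{if }s>0,\end{cases}$$
where $c_0$ is a small constant. The $j$th *core* is the connected set $\Gamma_j=\{x:\operatorname{dist}(x,C^{(j)})\le t_0\}$. Put $\bar k=\min\{k,k_{\max}\}$.

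**Proposition 2 (Mass of small balls).** *Let $g=1$ if $s=0$ and $g=f$ if $s>0$. For $x$ in a core and $r\le h$ we have $\nu(B(x,r))\asymp g(x)r^d$. Moreover, $n\nu(B(x,h))\ge k_{\max}$.*

*Proof.* Let $s=0$. The upper bound holds because $f\le K$. Let $z\in C$ be nearest to $x$. If $r\ge2(t_0+\sigma)$, the event $\{Z_1\in B(z,r/2),\,|\xi_1|\le1\}$ gives the lower bound. Otherwise, the contribution of $Z_1\in B(z,\sigma)$ shows that $f\ge c$ on $B(x,r)$. The last claim follows for small $c_0$.

Let $s>0$, so that $v\asymp\log n$. On bounded sets,
$$|\nabla\log f(x)|=\big|\mathrm E(Z_1\mid X_1=x)-x\big|/\sigma^2\le Kv.$$
Hence $f\asymp f(x)$ on $B(x,h)$. By (2) and $t_0<s$ we have $nf(x)\ge n^c$, which exceeds every power of $v$. □

Let $\rho(x)$ be the smallest radius with $\nu(B(x,\rho(x)))=\bar k/(2n)$, and put $B_x=B(x,\rho(x)/10)$. The function $\rho$ is positive and 1-Lipschitz. The next proof adapts the covering argument of Brito et al. (1997) and Maier et al. (2007) to these variable radii.

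**Proposition 3 (Connectedness of the cores).** *With probability at least $1-Kne^{-c\bar k}$, the following holds for every $j$. Each ball $B_x$ with $x\in\Gamma_j$ contains a sample point, and all sample points in these balls lie in one component of the mutual graph. For $k\le k_{\max}$ the same holds in the trimmed graph.*

*Proof.* We may assume that $\bar k$ exceeds a large constant. Choose a maximal family of disjoint balls $B(w,\rho(w)/100)$ with $w\in\Gamma_j$. By Proposition 2 each has mass at least $c\bar k/n$, so there are at most $Kn$ of them. By Chernoff's bound, with the stated probability each contains at least $c\bar k$ sample points, and $R(X_l)\ge\rho(X_l)$ for all $l$.

For $x\in\Gamma_j$, maximality gives a center $w$ with $|x-w|\le(\rho(x)+\rho(w))/100$. Then $\rho(w)\le1.03\rho(x)$, so $B_x$ contains the ball around $w$.

Let $x,x'\in\Gamma_j$ with $|x-x'|\le\rho(x)/10$. Sample points $Y\in B_x$ and $Y'\in B_{x'}$ satisfy
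$$|Y-Y'|\le0.31\rho(x)<0.79\rho(x)\le\min\{\rho(Y),\rho(Y')\}.$$
So they coincide or are mutual neighbors. In the trimmed graph they retain a common neighbor in $B_x$, since $ck>2\lceil\sqrt k\rceil+2$. In both graphs, the component containing the points of $B_x$ is therefore well defined and locally constant in $x$. As $\Gamma_j$ is connected, it is constant. □

Outside the cores there may be too few points for a covering. We instead follow edges along which the density increases, an idea that goes back to Koontz et al. (1976).

**Proposition 4 (Mass in the uphill directions).** *Let $\sigma>0$ and $t(x)>t_0$, and put $H_x=\{f>f(x)\}\cup\bigcup_j\Gamma_j$. Then $\nu(H_x\cap B(x,r))\ge c\,\nu(B(x,r))$ for all $r>0$.*

*Proof.* Write $t=t(x)$, and let $\mathrm E_x$ denote expectation given $X_1=x$. For every $w$,
$$\frac{f(x+w)+f(x-w)}{2f(x)}=e^{-|w|^2/2\sigma^2}\;\mathrm E_x\cosh\frac{\langle Z_1-x,w\rangle}{\sigma^2}.$$
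The matrix $\mathrm E_x(Z_1-x)(Z_1-x)^T$ has trace at least $t^2$. So it has a unit eigenvector $e$ with eigenvalue at least $t^2/d$. Put $\tau=t/(2\sqrt d)$, and note that $\tau>3\sigma/2$.

Suppose that $|\langle w,e\rangle|\ge|w|/2$ and $0<|w|\le\tau/2$. Then $\mathrm E_x\langle Z_1-x,w\rangle^2\ge\tau^2|w|^2$. The function $y\mapsto\cosh\sqrt y$ is convex, and $\log\cosh y\ge\min\{y,y^2\}/3$ for $y\ge0$. Therefore
$$\log\mathrm E_x\cosh\frac{\langle Z_1-x,w\rangle}{\sigma^2}\ge\frac13\min\Big\{\frac{\tau|w|}{\sigma^2},\frac{\tau^2|w|^2}{\sigma^4}\Big\}>\frac{|w|^2}{2\sigma^2}.$$
So $f>f(x)$ at one of the points $x\pm w$. For $r\le2t$ it follows that $\{f>f(x)\}$ occupies a fixed fraction of the volume of $B(x,r)$. It then carries at least that fraction of the mass.

For $r>2t$, let $z\in C$ be nearest to $x$. The event $\{Z_1\in B(z,r/6),\,|\xi_1|\le1\}$ places $X_1$ in a core and in $B(x,r)$. Its probability is at least $c\min\{r,1\}^d$ if $s=0$, and at least $c$ if $s>0$. In both cases this is at least $c\,\nu(B(x,r))$. □

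**Proposition 5 (Reduction to cross edges).** *We have*
$$F_{\rm sym}(k)\le\mathrm P(\mathcal X_{\rm sym}(k))+Kne^{-c\bar k}.$$
*For $k\le k_{\max}$ the corresponding bound holds for the trimmed graph.*

*Proof.* Again assume that $\bar k$ is large. Condition on $X_l=x$ outside the cores and on the distance $r$ to its $(\bar k+1)$th neighbor. The $\bar k$ nearer points, in random order, are independent with law $\nu(\cdot\mid B(x,r))$. By Proposition 4, more than $\lceil\sqrt{\bar k}\rceil$ of them lie in $H_x$, except with probability $e^{-c\bar k}$.

If this holds for all such $l$, then in either graph every sample point has a path to a core, because $f$ can be increased strictly until a core is reached. Assume also the conclusion of Proposition 3, and that each $\Gamma_j$ contains a point originating in $C^{(j)}$. The latter fails with probability at most $e^{-cn}$.

In the absence of cross edges, the path from an own point cannot end in the core of another cluster. So all own points lie in one component, and it contains no foreign point. □

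For a converse we use the type of obstruction found in Xue and Kumar (2004) and Balister et al. (2005).

**Proposition 6 (Small components).** *For $k\le ck_{\max}$, both $F_{\rm sym}(k)$ and $F_{\rm mut}(k)$ are at least $e^{-Kk}$.*

*Proof.* Fix $z\in A$, in the interior if $s=0$. On $B(z,ch)$ we have $f_A\asymp f\asymp g(z)$. For $s>0$ this uses (2) and the bound $f_{A'}\le\sigma^{-d}e^{-vu^2/4}$ near $z$.

Define $r$ by $ng(z)r^d=k$. Split the shell $\{4r\le|x-z|\le5r\}$ into $N=N(d)$ cells of diameter at most $r$ and volume at least $cr^d$. Require that $B(z,r)$ and each cell contain exactly $k+1$ own points, and that $B(z,5r)$ contain nothing else. By the multinomial formula this has probability at least
$$\Big(\frac{(n/2)^{k+1}(ck/n)^{k+1}}{(k+1)!}\Big)^{N+1}(1-Kk/n)^n\ge e^{-K'k}.$$
The points in $B(z,r)$ then have all their neighbors in that ball. Any other sample point $X$ has $k$ further points within distance $|X-z|-3r$, namely in the cell containing its radial projection onto the sphere of radius $4r$. So no edge leaves $B(z,r)$, and the own points are disconnected. □

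### 2.2 Between-cluster connectivity

In this subsection $v=o(n)$, except in Proposition 7(c). An event is *negligible* if its probability is $e^{-\omega(v)}$. A sequence $k$ has *depth* $\theta\in[0,s]$ if
$$k=o(n)\qquad\text{and}\qquad v^{-1}\log(n/k)\to\theta^2.$$
For $s>0$ this gives $k=n^{1-\theta^2/s^2+o(1)}$. Every sequence $k=o(n)$ has a depth along a subsequence.

**Proposition 7 (Nearest-neighbor radii).** *Fix $\delta>0$. In (a) and (b), let $k$ have depth $\theta$.*

*(a) Outside a negligible event, $R(X_l)\le(t(X_l)-\theta)_++\delta$ for all $l$.*

*(b) The event that at least $k$ sample points satisfy $t>\theta+\delta$ has probability $o(1)$, and it is negligible if $k\to\infty$. Outside it, $R(X_l)\ge t(X_l)-\theta-\delta$ for all $l$.*

*(c) For small fixed $\gamma>0$ and $k=\lfloor\gamma n\rfloor$, with probability at least $1-e^{-cn}$ we have $R(X_l)\le t(X_l)+\delta$ for all $l$.*

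*Proof.* The ball $B(x,(t(x)-\theta)_++\delta)$ contains a ball $B(y,\delta/2)$ with $t(y)\le(\theta-\delta/2)_+$. By (3), its mass is at least $\pi=ce^{-v(\theta-\delta/2)_+^2}$. Both $n\pi/k$ and $n\pi/v$ tend to infinity. Chernoff's bound and a union bound give (a). Taking $\theta=0$ and $\gamma\le\pi/4$ gives (c).

By (1), the expected number of points with $t>\theta+\delta$ is at most $ke^{-cv}$. So the event in (b) has probability at most $(e^{1-cv})^k$. Finally, the open ball of radius $t(X_l)-\theta-\delta$ around $X_l$ lies in $\{t>\theta+\delta\}$. □

With $U=u+\theta$, define
$$L_{\rm mut}(\theta)=2\big(U^2/9-s^2\big)_+,\qquad L_{\rm sym}(\theta)=\begin{cases}U^2/5-2s^2&\text{if }U\ge5s,\\ (U-s)^2/4-s^2&\text{if }3s\le U\le5s,\\0&\text{if }U\le3s.\end{cases}$$

**Proposition 8 (Probability of a cross edge).** *If $k$ has depth $\theta$, then*
$$\mathrm P(\mathcal X_{\rm mut}(k))=e^{-vL_{\rm mut}(\theta)+o(v)},\qquad\mathrm P(\mathcal X_{\rm sym}(k))=e^{-vL_{\rm sym}(\theta)+o(v)}.$$
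*Both probabilities tend to one if $u+\theta<3s$.*

*Proof. Upper bounds.* Put $a_l=\max\{s,\sigma|\xi_l|\}$. Suppose that $X_j\in\mathrm{kNN}(X_l)$ and that exactly one of these points is own. Then $|X_l-X_j|\ge u-a_l-a_j$. Outside a negligible event, Proposition 7(a) therefore gives
$$2a_l+a_j\ge U-\delta.\tag{4}$$
For a mutual edge, (4) also holds with $l$ and $j$ exchanged, so $a_l+a_j\ge2(U-\delta)/3$.

For fixed $a,b\ge s$, the probability that $a_l\ge a$ and $a_j\ge b$ for some $l\ne j$ is at most $e^{-v(a^2+b^2-2s^2)+o(v)}$. This follows from (1) and a union bound, after dropping any condition whose threshold equals $s$. Truncate the $a_l$ at $2u$, round them down to a fine finite grid starting at $s$, and sum over the grid.

As the mesh and $\delta$ tend to zero, it remains to minimize $a^2+b^2-2s^2$ over $a,b\ge s$. Under the constraint $a+b\ge2U/3$ the minimum is $L_{\rm mut}(\theta)$. Under $2a+b\ge U$ it is $L_{\rm sym}(\theta)$.

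*Lower bounds.* For the mutual graph take $(a,b)=(U/3,U/3)$. For the symmetric graph take $(2U/5,U/5)$, $((U-s)/2,s)$ or $(U/3,U/3)$ in the three respective cases. In every case
$$2a+b=U,\qquad\theta<a\le u/2,$$
and $(a^2-s^2)_++(b^2-s^2)_+$ is the claimed exponent.

Let $\delta$ be small. Suppose that $X_l\in B(y_a,\delta)$ is own, that $X_j\in B(y_{u-b-5\delta},\delta)$ is foreign, and that fewer than $k$ other points have $t>\theta+\delta$. Then
$$|X_l-X_j|\le a-\theta-3\delta<t(X_l)-\theta-\delta,$$
so $X_j\in\mathrm{kNN}(X_l)$. If $a=b=U/3$, then $t(X_j)\ge a$, and the edge is mutual.

Let $\pi$ and $\pi'$ be the probabilities of the conditions on $X_l$ and $X_j$. By (3), $\pi\ge ce^{-va^2}$ and $\pi'\ge ce^{-v(b+5\delta)^2}$. Let $l$ and $j$ range over disjoint index sets of sizes $\lceil\min\{n/3,1/(10\pi)\}\rceil$ and $\lceil\min\{n/3,1/(10\pi')\}\rceil$. Require in addition that each is the only index in its set satisfying its condition.

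The resulting events are disjoint. By Proposition 7(b), each has probability at least $\pi\pi'(0.8-o(1))$. Their total probability is thus at least $c\min\{1,n\pi\}\min\{1,n\pi'\}$. Letting $\delta\to0$ proves the lower bounds.

If $U<3s$ and $\delta$ is small, then $n\pi$ and $n\pi'$ tend to infinity. So suitable points $X_l,X_j$ exist with probability tending to one, and Proposition 7(b) gives the last claim. □

Exponents cannot distinguish between two sequences of the same depth. To locate the optimum in the symmetric graph, we show that doubling $k$ has a definite cost.

**Proposition 9 (Appearance of the first cross edge).** *There is a constant $K_2$ such that, for every sequence $k\ge\log n$ of depth $s$ and all large $n$,*
$$\mathrm P(\mathcal X_{\rm sym}(2k))\ge\mathrm P(\mathcal X_{\rm sym}(k))+e^{-K_2v}.$$

*Proof.* Put $\delta=(u/2-s)/20$, $b=(s-\delta)_+$ and $w=n^{-d-1}$. With probability tending to one, the subsample $X_2,\dots,X_n$ has the following properties.

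1. Its displacements are at most $s+\delta$, and its kNN radii are at most $2\delta$.
2. The ball $B(y_b,\delta)$ contains at least $2k$ own points, and $B(y_{u-b},\delta)$ contains a foreign point.
3. No closed spherical shell of width $w$, radius at most $2u$ and center on the segment $[y_0,y_u]$ contains $k$ points.

The first two follow from (1), Proposition 7(a) and (3). For the third, each such shell lies in one of $Kw^{-2}$ fixed shells of width $5w$. Since $f\le\sigma^{-d}\le n^{d/2}$, these have bounded expected counts. A union bound gives $Kw^{-2}K^k/k!\to0$.

Fix such a subsample. Let $r_j(y)$ be the distance from $y$ to the $j$th nearest own point, and $r'(y)$ the distance to the nearest foreign point. For $j\le2k$ and $|a-u/2|\le3\delta$, both
$$r_j(y_a)-(a-s)\qquad\text{and}\qquad r'(y_a)-(u-a-s)$$
lie in $[-\delta,2\delta]$. So $r'-(r_k+r_{2k})/2$ changes sign on this part of the segment and vanishes at some point $y$. By property 3, $r_{2k}(y)-r_k(y)\ge w$. All three functions are 1-Lipschitz, so $r_k<r'<r_{2k}$ on $B(y,w/5)$.

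If $X_1$ is own and lies in this ball, it has a foreign point among its $2k$ nearest neighbors but not among its $k$ nearest. No other point creates a cross edge at level $k$, because its radius is at most $2\delta$ and all distances between own and foreign points are larger. By (2), the condition on $X_1$ has probability at least $cw^de^{-vu^2}$. The claim follows from $\log n=O(v)$. □

## 3 Isolated points in the mutual graph

The uphill edges of Section 2.1 need not be mutual, so a single displaced point can be isolated in the mutual graph. Maier et al. (2007) proposed as a heuristic that isolated points govern disconnection. In our model they and the cross edges determine the error exponent for every sublinear $k$. Put
$$D(\theta)=(2s-\theta)^2-s^2.$$

**Proposition 10 (Error exponent for sublinear $k$).** *If $v=o(n)$ and $k$ has depth $\theta$, then*
$$F_{\rm mut}(k)=e^{-v\min\{D(\theta),L_{\rm mut}(\theta)\}+o(v)},\qquad\text{and}\qquad\min\{D(\theta),L_{\rm mut}(\theta)\}<E_0.$$

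*Proof.* Put $\theta_0=2s-u/2$. If $\theta>\theta_0$, then $D(\theta)<E_0$. Otherwise $L_{\rm mut}(\theta)<E_0$, because
$$2\big((u+\theta_0)^2/9-s^2\big)-E_0=-(u/2-s)(7u/2-s)/9<0.$$

*Lower bound.* By Proposition 8 it suffices to show $F_{\rm mut}(k)\ge e^{-vD(\theta)+o(v)}$. For $\theta\le\theta_0$ this follows from Proposition 1. Otherwise choose $\delta$ so small that $a=2s-\theta+5\delta<u/2$.

With probability $1-o(1)$, the points other than $X_l$ include an own point, satisfy $t\le s+\delta$, and have radii at most $s-\theta+2\delta$ among themselves. An own point $X_l\in B(y_a,\delta)$ is at distance at least $s-\theta+3\delta$ from all of them, so it is isolated. These events are disjoint for different $l$. By (3), their union has probability at least $cne^{-va^2}$. Now let $\delta\to0$.

*Upper bound.* Since $D(s)=0$, we may assume $\theta<s$. Then $s>0$ and $k\ge n^c$. Take $\delta<(s-\theta)/5$ and $t_0=s-\delta$. Outside a negligible event there is an own point, and the conclusions of Propositions 3, 7(a) and 7(b) hold. Suppose also that all displacements are at most $\min\{2s-\theta-5\delta,\,u/2\}$.

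Let $X$ be an own point with $a=\operatorname{dist}(X,A)>t_0$. Since $a\le u/2$, we have $t(X)=a$. On a shortest segment from $X$ to $A$, let $x$ be the point with $t(x)=t_0$. Take a sample point $Y\in B_x$. Since $\rho(x)\le1/v\le\delta$,
$$|X-Y|\le a-s+2\delta\le\min\{a-\theta-\delta,\ s-\theta-3\delta\}\le\min\{R(X),R(Y)\}.$$
Thus all own points lie in the component of the core of $A$, and failure requires a cross edge. By (1), the assumption on the displacements fails with probability at most $e^{-v(\min\{D(\theta),E_0\}-K\delta)}$. Proposition 8 and $\delta\to0$ complete the proof. □

A sublinear $k$ therefore cannot give an exponent above $D(0)=3s^2$. For small noise, a linear $k$ does better.

**Proposition 11 (Linear $k$).** *Let $s<s_1$. There are $\gamma,c>0$ such that*
$$F_{\rm mut}(\lfloor\gamma n\rfloor)\le e^{-v(3s^2+c)}+e^{-cn}.$$
*For $s=0$ the same bound holds for $F_{\rm sym}$. The case $\sigma=0$ is included.*

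*Proof.* Let $s=0$. Take $\gamma\le c_0$ as in Proposition 7(c) with $\delta=u/2$. Since $f\le K$, there is a constant $\eta\in(0,u/8)$ with $\rho\ge10\eta$ everywhere. Suppose that all displacements are at most $\eta$, which fails with probability at most $e^{-cv}$.

Outside an event of probability $e^{-cn}$, own points exist and Proposition 3 connects them. Moreover, all radii are then at most $5u/8$, while own and foreign points are at least $3u/4$ apart. So $A$ is identified in both graphs.

Let $s>0$. As $s<s_1$, we can fix $\delta$ with $2((u-\delta)^2/9-s^2)>3s^2$. Take $\gamma$ from Proposition 7(c). Then (4) holds with $U=u$, and the argument following it bounds the probability of a mutual cross edge by $e^{-v(3s^2+c)}$.

Since $\mu$ has compact support and no atoms, there is $r_0>0$ such that all balls of radius $2r_0$ have $\mu$-mass at most $\gamma/4$. Fix a small $\eta>0$ and put $t_0=s-\eta$. Outside a negligible event there is an own point and the conclusion of Proposition 3 holds. By a finite covering and Chernoff's bound, we may also assume that:

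- every ball of radius $r_0$ contains fewer than $k/2$ of the $Z_l$;
- fewer than $k/2$ displacements exceed $\eta$.

Suppose finally that all displacements are at most $2s+\eta<u/2$. This fails with probability at most $e^{-v(3s^2+c)}$.

Choose $X,a,x,Y$ as in the previous proof, so that $|X-Y|\le a-s+2\eta$. Consider the two balls of radius $|X-Y|+\eta$ around $X$ and $Y$. The first misses $C$. The second lies in $B(x,a-s+4\eta)$.

Let $z\in A$ be the endpoint of the segment from $X$ through $x$. Any $w\in C$ in the second ball satisfies $|w-X|\ge a$, and hence
$$t_0^2+(1-t_0/a)|w-z|^2\le|w-x|^2\le(a-s+4\eta)^2\le(s+5\eta)^2.$$
This forces $a\ge2s-5\eta$, and then $|w-z|^2\le K\eta$. For small $\eta$ we obtain $w\in B(z,r_0)$.

Consequently, the balls of radius $|X-Y|$ around $X$ and $Y$ each contain fewer than $k$ sample points. So $X$ and $Y$ coincide or are mutual neighbors, and all own points are connected. □

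## 4 Asymptotic analysis: the optimal choice of $k$

For a given graph, let $k^*$ be any minimizer of the failure probability over $1\le k\le n-1$, and let $F^*$ be the minimum. Theorems 12 and 13 extend to noisy data the theorems with the same numbers in Maier et al. (2007). In the proofs we pass to subsequences on which either $v=o(n)$ or $v\ge cn$.

**Theorem 12 (Optimal $k$ in the mutual graph).**

*(a) If $s<s_1$, then $k^*\asymp n$ and $-\log F^*\asymp\min\{n,v\}$.*

*(b) If $s_1\le s<u/2$, then*
$$k^*=n^{1-\theta_*^2/s^2+o(1)},\qquad F^*=n^{1-(2-\theta_*/s)^2+o(1)}.$$

*(c) If $s>u/3$, then $F_{\rm mut}(k)\to1$ for every sequence $k\asymp n$.*

*Proof.* (a) Suppose $v\ge cn$. Proposition 11 gives $F^*\le e^{-cn}$, and Proposition 6 then gives $k^*\ge cn$. Also $F^*\ge\mu(A')^n$, the probability that there is no own point.

Suppose $v=o(n)$. Propositions 1 and 11 give $e^{-Kv}\le F^*\le e^{-v(3s^2+c)}$. If $k^*=o(n)$ along a subsequence, Proposition 10 would give $F^*\ge e^{-3s^2v+o(v)}$ along a further subsequence, a contradiction.

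(b) On $[0,s]$ the function $D$ decreases strictly from $3s^2$ to $0$. The function $L_{\rm mut}$ is nondecreasing, and strictly increasing where it is positive. We have $L_{\rm mut}(s)>0$, and $L_{\rm mut}(0)\le3s^2$ because $s\ge s_1$. So $\min\{D,L_{\rm mut}\}$ has a unique maximizer, at which the two functions agree. This is the smaller root of
$$7\theta^2-(36s+4u)\theta+45s^2-2u^2=0,$$
namely $\theta_*$. Proposition 10 now settles all sequences $k=o(n)$.

For $k\ge cn$, compare with $\lfloor n/v\rfloor$, which has depth $0$. Monotonicity of cross edges gives $F_{\rm mut}(k)\ge e^{-vL_{\rm mut}(0)+o(v)}$. This is strictly worse if $s>s_1$. If $s=s_1$, then $\theta_*=0$, and such $k$ are consistent with both assertions.

(c) Use the same comparison and the last claim of Proposition 8. □

So the linear rule remains optimal for $\lambda<1/45$. For $1/18<\lambda<1/8$ it fails with probability tending to one, although the same graph succeeds with a smaller $k$.

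**Theorem 13 (Optimal $k$ in the symmetric graph).** *For every $s<u/2$ we have $k^*\asymp\min\{n,v\}$ and $-\log F^*\asymp\min\{n,v\}$. If $v=o(n)$, then $F^*=e^{-vE+o(v)}$ with*
$$E=\begin{cases}(u+s)^2/5-2s^2&\text{if }s\le u/4,\\ u^2/4-s^2&\text{if }u/4\le s<u/2.\end{cases}$$
*For a suitable constant $K_1$, every sequence $k\ge K_1v$ of depth $s$ attains this exponent. No data-dependent choice of $k$ exceeds it.*

*Proof.* The case $v\ge cn$ is handled as in Theorem 12(a). Let $v=o(n)$, and note that $E=L_{\rm sym}(s)>0$.

The sequence $k=1$ has depth $s$, and on $\mathcal X_{\rm sym}(1)$ every $k$ fails. So Proposition 8 gives the lower bound on the failure probability, also for data-dependent $k$. If $k\ge K_1v$ has depth $s$, then $\bar k\ge K_1v$ for large $n$. For large $K_1$, Propositions 5 and 8 give the matching upper bound. Proposition 6 then yields $k^*\ge cv$.

Put $k_1=\lceil K_1v\rceil$, which has depth $s$. Take $K_1$ so large that $k_1\ge\log n$ and that the last term in Proposition 5 is below $e^{-K_2v}$. For all $k\ge2k_1$, Proposition 9 gives
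$$F_{\rm sym}(k)\ge\mathrm P(\mathcal X_{\rm sym}(k_1))+e^{-K_2v}>F_{\rm sym}(k_1).$$
Hence $k^*<2k_1$. □

Without noise, Maier et al. (2007) favor the mutual graph for identifying a single cluster. For $s_1\le s<u/2$ the comparison is reversed. This follows from Proposition 10 if $s\ge u/4$, and from $3s^2<(u+s)^2/5-2s^2$ otherwise. For example, at $s=u/3$ the mutual graph is best with $k\approx n^{0.618}$ and fails with probability about $n^{-0.909}$. The symmetric graph is best with $k\asymp\log n$ and fails with probability $n^{-5/4+o(1)}$.

For $s<u/4$ the symmetric graph misses the benchmark $E_0$. Two points from opposite sides can then become neighbors more easily than one point can reach the middle of the gap. Trimming removes such edges.

**Theorem 14 (Optimality of the trimmed graph).** *Let $v=o(n)$ and $s<u/2$. There is a constant $K_1$ such that, for all $k=o(n)$ with $K_1v\le k\le k_{\max}$,*
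$$F_{\rm trim}(k)=e^{-v(u^2/4-s^2)+o(v)}.$$
*No procedure has a larger exponent.*

*Proof.* The lower bound is Proposition 1. For the upper bound, note that $k$ has depth $s$, and fix a small $\delta>0$. By (1), the probability that at least $\sqrt k$ points have $t>s+\delta$ is at most $e^{-cv\sqrt k}$, which is negligible. Exclude this event and the exceptional events of Proposition 7(a) and (b).

Then fewer than $\sqrt k$ points have $R>2\delta$, and they are discarded from every neighbor list. So each retained neighbor $Y$ has $R(Y)\le2\delta$, and hence $t(Y)\le s+3\delta$.

Suppose that all displacements are at most $u/2-3\delta$. Then own points are nearer to $A$ than to $A'$, and foreign points are nearer to $A'$. If $X$ retains $Y$ and exactly one of them is own, we obtain
$$|X-Y|\ge u-(u/2-3\delta)-(s+3\delta)=u/2-s>R(X),$$
which is impossible. Hence $\mathrm P(\mathcal X_{\rm trim}(k))\le e^{-v((u/2-3\delta)^2-s^2)+o(v)}$. Apply Proposition 5 with $K_1$ large, and let $\delta\to0$. □

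For $0<s<u/2$, the single choice $k=\lceil(\log n)^{3/2}\rceil$ attains the exponents of Theorems 13 and 14. It requires no knowledge of $\mu$, $u$, $\sigma$ or $m$. All the explicit exponents are nondecreasing in $u$. By a union bound they also hold for identifying all clusters at once, with $u$ the smallest distance between two clusters.

## 5 Conclusions and further work

Gaussian noise affects the two classical graphs differently. In the symmetric graph the optimal $k$ becomes sublinear as soon as $n\sigma^2\to\infty$. The mutual graph needs a large $k$ to keep displaced points attached, so its optimum stays linear until $\sigma^2\log n$ reaches $u^2/45$. Beyond that level, its optimal power of $n$ and its error exponent depend on the clusters only through $u$.

Some questions remain. Where the optimal $k$ is linear, including the noise-free case, we have determined only the orders of $k^*$ and $\log F^*$. We have not tracked the finite-sample constants of Maier et al. (2007), and the constant in $k^*\asymp\sigma^{-2}$ is also undetermined. Finally, we have kept the dimension fixed and the noise isotropic.

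## Bibliography

E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inf. Theory*, 57(3):1692–1706, 2011.

P. Balister, B. Bollobás, A. Sarkar, and M. Walters. Connectivity of random k-nearest-neighbour graphs. *Adv. Appl. Probab.*, 37(1):1–24, 2005.

M. Brito, E. Chavez, A. Quiroz, and J. Yukich. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Stat. Probab. Lett.*, 35:33–42, 1997.

K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inf. Theory*, 60(12):7900–7912, 2014.

S. Kinger, L. Dyballa, and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

W. Koontz, P. Narendra, and K. Fukunaga. A graph-theoretic approach to nonparametric cluster analysis. *IEEE Trans. Computers*, C-25(9):936–944, 1976.

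S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. In *Proceedings of ICML*, 2011.

M. Löffler, A. Y. Zhang, and H. H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.*, 49(5):2506–2530, 2021.

M. Maier, M. Hein, and U. von Luxburg. Cluster identification in nearest-neighbor graphs. In *Proceedings of ALT*, 2007.

M. Maier, M. Hein, and U. von Luxburg. Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theor. Comput. Sci.*, 410(19):1749–1764, 2009.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 50(4):2096–2126, 2022.

F. Xue and P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. *Wireless Networks*, 10:169–181, 2004.
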